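\documentclass[12pt,a4paper]{amsproc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\Pn{\mathbb{P}}
\def\Mn{\mathbb{M}}
\def\TT{\mathbb{T}}
\def\cF{\check{\mathbb{F}}}
\def\hF{\hat{\mathbb{F}}}
\def\bF{\bar{\mathbb{F}}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\tO{\tilde O}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Follow--up and efficiency in the location--scale cure model]
{Necessary and sufficient follow--up, and efficient estimation, in the nonparametric location--scale mixture cure model}
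\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error distribution function $F$ of the nonparametric location--scale mixture cure model is known to be estimable at the root-$n$ rate when the covariate is scalar, the uncured responses are bounded above, and follow--up exceeds that bound at every covariate value. We show, under regularity conditions, that root-$n$ estimation is possible if and only if $\int dF/H<\infty$, where $H$ is the survival function of the standardized censoring variable, pooled over the covariates. The errors may be unbounded, the covariates may be multivariate, the censoring may depend on them in a merely measurable way, and follow--up may be insufficient at every single covariate value. We also construct an estimator that attains the semiparametric efficiency bound, which the existing estimator can miss by an arbitrarily large factor. Efficiency holds under the same integral condition, except that, when the error density jumps at its right endpoint, we require follow--up to reach that endpoint at almost every covariate value.
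\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In many medical studies part of the population is immune to the event being recorded. For example, a patient whose tumour has been removed may never relapse. Such a long--term survivor cannot be told apart from a susceptible patient who was censored early. The mixture cure model of Boag (1949) separates the two groups in distribution, and how well this can be done depends on how long the subjects are followed. This article determines how much follow--up is needed in a nonparametric regression version of the model, and what precision is then attainable.

We observe $n$ independent copies of $(X,Z,\delta)$. Here $X\in[0,1]^d$ has law $G$, $Z=Y\wedge C$ and $\delta=\1[Y\le C]$, and the response $Y$ and the finite censoring variable $C$ are independent given $X$. A subject is cured, meaning $Y=\infty$, with probability $\pi(X)=1-p(X)$. Otherwise $Y=m(X)+s(X)\ve$, where $\ve$ is independent of $X$ and has distribution function $F$ with right endpoint $\tau_F\le\infty$. Thus
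\begin{equation}\label{model}
Q(y\,|\,x)=P(Y\le y\,|\,X=x)=p(x)F\Big(\frac{y-m(x)}{s(x)}\Big),\qquad y\in\R,
\end{equation}
and none of $\pi$, $m$, $s$ and $F$ has a parametric form.

Chown, Heuchenne and Van Keilegom (2018) introduce this model. Their main result (Theorem 2) is the weak convergence, at the root-$n$ rate, of an average of local estimators of $F$. They take $d=1$, require the design density and the conditional law of $(Z,\delta)$ to be twice differentiable in $x$, and assume
\begin{equation}\label{old}
\tau_0=\sup_{x'}\{m(x')+s(x')\tau_F\}<\tau_C(x)\qquad\text{for every }x,
\end{equation}
where $\tau_C(x)$ is the right endpoint of $C$ given $X=x$. Condition \eqref{old} excludes normal, logistic and extreme value errors, and it fails as soon as one group of patients is followed too briefly. We replace it by
\begin{equation}\label{fu}
\int\frac{dF}{H}<\infty,\qquad\text{where}\quad H(t)=P\{C\ge m(X)+s(X)t\}.
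\end{equation}
We prove that \eqref{fu} is sufficient for root-$n$ estimation (Theorem \ref{thmWC}) and that it is necessary (Theorem \ref{thmNec}). We then give an efficient estimator (Theorem \ref{thmEff}), which appears to be new even under \eqref{old}.

Several earlier works are close to ours. Without covariates, \eqref{fu} is the condition under which Gill (1983) and Ying (1989) obtain weak convergence of the Kaplan--Meier estimator on the whole line; Maller et al.\ (2024) survey the one--sample cure problem. The idea of pooling residuals to carry tail information from lightly to heavily censored regions is due to Van Keilegom and Akritas (1999), whose model has no cured subjects. With a cure fraction, the conditional quantiles of the uncured are not locally identified where follow--up is short, so their residuals cannot be formed there. Parsa and Van Keilegom (2023) point out that the accelerated failure time cure model accommodates insufficient follow--up at some covariate values. Lu (2010) and Van Keilegom and Parsa (2024) estimate that model, in which the covariate effects are parametric. Escobar-Bach and Van Keilegom (2019) treat insufficient follow--up nonparametrically, by extrapolating heavy tails. For uncensored responses, Neumeyer and Van Keilegom (2010) estimate the error distribution with multivariate covariates, and Chown (2016) studies efficiency.

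Our construction also draws on some known devices. These are local least squares estimation of hazards (Aalen, 1989; Li and Doss, 1995), alignment of curves with a common shape (H\"ardle and Marron, 1990) and sample splitting (Schick, 1986). The last step combines control variates (Lavenberg and Welch, 1981) with the principle that a growing set of moment restrictions exhausts the available information (Chamberlain, 1987). The necessity proof rests on the link between estimability and differentiability studied by van der Vaart (1991).

Section \ref{estimates} defines the estimators and Section \ref{asymptotics} states the results. Section \ref{applications} contains examples and a comparison with the existing estimator. All proofs are in Section \ref{appendix}.

\section{Estimation of the model parameters}\label{estimates}

We first fix location and scale, in the same way as Chown et al.\ (2018). For a given probability density $J$ on $[0,1]$ we require
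\[
\int_0^1F^{-1}(v)J(v)\,dv=0\quad\text{and}\quad\int_0^1\{F^{-1}(v)\}^2J(v)\,dv=1.
\]
If $F_0$ is a positive multiple of a distribution function, let $m_1$ and $s_1^2$ be the mean and variance, under $J$, of the quantile function of $F_0/F_0(\infty)$. We call $t\mapsto F_0(m_1+s_1t)/F_0(\infty)$ the \emph{standardization} of $F_0$.

By \eqref{model}, the curves $Q(\cdot\,|\,x)$ differ only in height, location and scale. Matching their early parts with that of a reference curve $Q(\cdot\,|\,x_0)$ should therefore determine $(p,m,s)$ up to three constants. This works when the early part of $F$ is not a rescaled copy of another part. We call $F$ \emph{rigid up to $t_0$} if
\[
F(t)=\vartheta_0F(\vartheta_1+\vartheta_2t)\ \text{ for all }t\le t_0,\quad\text{with }\vartheta_0,\vartheta_2>0,
\]
implies $\vartheta=(1,0,1)$. After the matching, all subjects share one time axis, and the tail and total mass of the common curve can be learned from whichever subjects are followed longest.

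Fix $x_0\in[0,1]^d$ and numbers $y_0<y_1$. Partition $[0,1]^d$ into cubes of side $a_n$, and put
\[
\rho=(na_n^d)^{-1/2}\log^2n,\qquad \eta=\rho\,n^{-1/4}.
\]
Let $b(x)$ be the vector of monomials of degree less than $\beta$ in the coordinates of $x$, rescaled so that the cube containing $x$ becomes the unit cube. Conditions on $\beta$, $a_n$ and two integers $B$ and $K$ are given below. Discarding fewer than $3B$ observations, we take $n$ to be a multiple of $3B$. Split the sample into three equal folds, and write $\Pn$ for the average over the fold in use.

\emph{First fold: alignment.} For $x$ in the cube $I$ and $y\le y_1$, let
\[
\hat\Gamma_I(y)=\Pn\1[X\in I,Z\ge y]\,b(X)b(X)^\top,\qquad
\hat\Lambda(y\,|\,x)=b(x)^\top\Pn\delta\1[X\in I,Z\le y]\,\hat\Gamma_I(Z)^{-1}b(X),
\]
and $\hat Q=1-\exp(-\hat\Lambda)$. With $L(u)=u_+^3\exp(-u)$, let $(\tilde p,\tilde m,\tilde s)(x)$ be a measurable minimizer of
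\begin{equation}\label{crit}
\int_{-\infty}^{y_0}\exp(y)\bigg[\int L(y-u)\Big\{\frac{\hat Q(\vartheta_1+\vartheta_2u\,|\,x)}{\vartheta_0}-\hat Q(u\,|\,x_0)\Big\}du\bigg]^2dy
+\rho^2\big(\log^2\vartheta_0+\vartheta_1^2+\log^2\vartheta_2\big)
\end{equation}
subject to $\vartheta_0,\vartheta_2>0$ and $\vartheta_1+\vartheta_2y_0\le y_1$.

\emph{Second fold: pooling.} Form the residuals $\tilde e=\{Z-\tilde m(X)\}/\tilde s(X)$. Define a step function $\tilde F$ recursively by $\tilde F(-\infty)=0$ and
\begin{equation}\label{pool}
\tilde F(dt)=\frac{\Pn\delta\1[\tilde e\in dt]}{\tilde\kappa(t)},\qquad
\tilde\kappa(t)=\Pn\big(\1[\tilde e\ge t]+\eta\big)\frac{\tilde p(X)}{1-\tilde p(X)\tilde F(t-)}.
\end{equation}
The term $\eta$ stabilizes the far tail. The standardization of $\tilde F$ estimates $F$. With its constants $m_1$ and $s_1$, we put
\[
\hat\pi=1-\tilde p\,\tilde F(\infty),\qquad\hat m=\tilde m+m_1\tilde s,\qquad\hat s=s_1\tilde s.
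\]

\emph{Third fold: lack of fit.} Let $\varphi_1,\varphi_2,\ldots$ be continuously differentiable functions of $(x,y)$ with compact support, whose linear span is dense in $C_0([0,1]^d\times\R)$. Scale them so that $\sup|\varphi_j|+\sup|\partial_y\varphi_j|+\sup_x\int|\partial_y\varphi_j|\,dy\le1$. With $\tilde\Lambda(y\,|\,x)=-\log[1-\tilde p(x)\tilde F(\{y-\tilde m(x)\}/\tilde s(x))]$, compute
\begin{equation}\label{fit}
\Pn\Big\{\delta\varphi_j(X,Z)-\int_{(-\infty,Z]}\varphi_j(X,y)\,\tilde\Lambda(dy\,|\,X)\Big\},\qquad j=1,\ldots,K.
\end{equation}

Now rotate the roles of the folds cyclically. Our first estimator $\cF$ is the average of the three standardizations of $\tilde F$. Let $S\in\R^K$ be the average of the three vectors \eqref{fit}. If any step is undefined, all outputs are set to zero.

The vector $S$ estimates zero, so the part of $\cF$ that can be predicted from $S$ is noise, and we remove it. Cut $(-K,K]$ into intervals of length $1/K$, and let $\bF(t)$ be the average of $\cF$ over the interval containing, or else nearest to, $t$. Divide the sample into $B$ equal blocks. Compute $\bF^{(i)}$ and $S^{(i)}$ from block $i$ alone, keeping $a_n$, $\rho$ and $\eta$ unchanged. Our second estimator is
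\begin{equation}\label{eff}
\hF(t)=\cF(t)-S^\top\big(\hat\Sigma+K^{-1}\mathrm{Id}\big)^{-1}\hat\Xi(t),
\end{equation}
where
\[
\hat\Sigma=\frac n{B^2}\sum_{i=1}^BS^{(i)}S^{(i)\top},\qquad
\hat\Xi(t)=\frac n{B^2}\sum_{i=1}^BS^{(i)}\big\{\bF^{(i)}(t)-\bF(t)\big\}.
\]
Neither estimator requires an estimate of a density, a score function or the censoring distribution.

\subsection{Asymptotic results on the estimators}\label{asymptotics}

We use the following assumptions.

\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{aG} $G$ has a density on $[0,1]^d$ that is bounded and bounded away from zero.
\item\label{aF}
(i) $F$ has a density $f$ that is locally absolutely continuous on $(-\infty,\tau_F)$, and $\int_{-\infty}^{\tau_F}(1+t^2)f'^2/f\,dt<\infty$. We take $f=0$ on $[\tau_F,\infty)$. Put $\alpha=1$ if $(1+t^2)f'(t)$ is bounded on $(-\infty,\tau_F)$, and $\alpha=1/2$ otherwise.

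(ii) In the \emph{truncated case}, by which we mean $\tau_F<\infty$ and $f(\tau_F-)>0$, the function $H$ is Lipschitz near $\tau_F$.
\item\label{aS} $0<\inf\pi\le\sup\pi<1$ and $\inf s>0$. The functions $\pi$, $m$, $s$ and $Q(y\,|\,\cdot)$, $y\le y_1$, lie in a H\"older ball of order $\beta>d(1+\alpha)/(2\alpha)$.
\item\label{aW} $\inf_xP(C\ge y_1\,|\,X=x)>0$. With $t_0=\{y_0-m(x_0)\}/s(x_0)$, we have $\sup_x\{m(x)+s(x)t_0\}<y_1$, and $F$ is rigid up to $t_0$.
\item\label{aJ} $J$ is Lipschitz and vanishes near $0$. If $\tau_F=\infty$, it also vanishes near $1$.
\item\label{aB} $1/a_n$ is an integer, and $a_n^{-d}\asymp n^\gamma$ with $d/(2\beta)<\gamma<\alpha/(1+\alpha)$. Also $B\le\log n$, $K\to\infty$ and $K^{12}=o(B)$.
\end{enumerate}

Assumption \ref{aS} asks for $\beta>3d/2$, or only $\beta>d$ when $\alpha=1$. No smoothness in $x$ is asked of the design or the censoring, and $C$ may have atoms. Assumption \ref{aW} says that every subject has a fair chance of being followed for an initial period, and this period can be short. Indeed, a real analytic $F$, such as the normal, logistic or extreme value distribution, is rigid up to every $t_0$: the identity defining rigidity extends to $\R$, letting $t\to\infty$ gives $\vartheta_0=1$, and then $(\vartheta_1,\vartheta_2)=(0,1)$. Considering very negative $t$ gives the same conclusion for right truncations of these distributions. For such errors, any $y_1$ with $\inf_xP(C\ge y_1\,|\,X=x)>0$ and any sufficiently small $y_0$ satisfy \ref{aW}.

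The setting of Chown et al.\ (2018) is covered whenever the support of $F$ is an interval. There $d=1$ and $\beta=2$, the censoring densities are bounded up to and just beyond $\tau_0$, and one may take $y_1$ slightly above $\tau_0$ and $t_0$ slightly above $\tau_F$. Rigidity then holds because $F$ is constant at a positive level only beyond $\tau_F$, which forces $\vartheta_0=1$.

To state the results we need some notation. Functions of $(x,y)$ are identified with functions of $(x,t)$ through $y=m(x)+s(x)t$. Put
\[
e=\frac{Z-m(X)}{s(X)},\quad q(x,t)=P(e\ge t\,|\,X=x),\quad r(x,t)=\frac{p(x)}{1-p(x)F(t)},\quad
\psi(t)=\big(F(t),-f(t),-tf(t)\big)^\top.
\]
The cumulative hazard $\Lambda=-\log(1-Q)$ is bounded, $d\Lambda=r\,dF$ and $dr=r^2dF$. Let $\mu=qr\,dF\,dG$ be the law of $(X,e)$ on $\{\delta=1\}$, and let $\cH=L_2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $w\in\cH$ the martingale integral
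\[
M(w)=\delta w(X,e)-\int_{-\infty}^ew(X,t)r(X,t)\,F(dt)
\]
has mean zero and variance $\|w\|^2$. Write $\Mn(w)$ for its sample average. For a bounded measurable function $A$ on $(-\infty,\infty]$, set $A_1=A-A(\infty)F$ and
\[
\cN A(t)=A_1(t)-f(t)\int_{-\infty}^{\tau_F}(1+tu)J(F(u))A_1(u)\,du.
\]
The normalization of $F$ gives $\cN\psi=0$. Let $\TT=\R$, except in the truncated case, where $\TT=(-\infty,t_1]$ for an arbitrary $t_1<\tau_F$ (see Remark \ref{remEnd}).

A \emph{direction} is a pair $(a,\Delta)$. Here $a$ is a smooth function with compact support in $(-\infty,\tau_F)$, and $\Delta=(\Delta_0,\Delta_1,\Delta_2)^\top$ is a vector of polynomials in $x$. In the truncated case we require $\Delta_1+\tau_F\Delta_2=0$, so that the jump of the response density does not move. With $A(t)=\int_{-\infty}^ta\,dF$, let $P_\theta$ be the law of the data when the law of $(X,C)$ is kept fixed and $Q$ is replaced by
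\[
Q_\theta\big(m(x)+s(x)t\,\big|\,x\big)=p(x)\{1+\theta\Delta_0(x)\}\,(F+\theta A)\Big(\frac{t-\theta\Delta_1(x)}{1+\theta\Delta_2(x)}\Big).
\]
For small $\theta$ this is again of the form \eqref{model}, and its error distribution $F_\theta$ is the standardization of $F+\theta A$. Put $\theta_n=n^{-1/2}$. An estimator $F_n$ is \emph{regular} if $n^{1/2}(F_n-F_{\theta_n})$ has, under $P_{\theta_n}$, a tight weak limit in $\ell^\infty(\TT)$ that is the same for all directions.

\begin{proposition}\label{propPath}
Let \ref{aG}--\ref{aJ} hold. Each path $P_\theta$ is differentiable in quadratic mean at $\theta=0$ with score $M(h_{a,\Delta})$, where
\[
h_{a,\Delta}=a+rA+(\psi'/f+r\psi)^\top\Delta.
\]
Moreover, $(F_\theta-F)/\theta\to\cN A$ uniformly on $\TT$.
\end{proposition}

Let $\cT$ be the closure in $\cH$ of the linear space of all $h_{a,\Delta}$. The next result shows that the three regression components are recovered everywhere, including where follow--up is insufficient.

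\begin{proposition}\label{propRate}
Let \ref{aG}--\ref{aB} and \eqref{fu} hold. Then $\sup_x(|\hat\pi-\pi|+|\hat m-m|+|\hat s-s|)=O_P(\rho)$.
\end{proposition}

We can now give the three main results.

\begin{theorem}[{\sc weak convergence of $n^{1/2}\{\cF-F\}$}]\label{thmWC}
Let \ref{aG}--\ref{aB} and \eqref{fu} hold. With the functions $w_t\in\cH$ constructed in Lemma \ref{lemIF},
\[
\sup_{t\in\TT}\big|\cF(t)-F(t)-\Mn(w_t)\big|=o_P(n^{-1/2}).
\]
The process $n^{1/2}\{\cF-F\}$ converges weakly in $\ell^\infty(\TT)$ to a tight centered Gaussian process with covariance $\langle w_t,w_u\rangle$, and $\cF$ is regular.
\end{theorem}

\begin{theorem}[{\sc necessity of the follow--up condition}]\label{thmNec}
Let \ref{aG}--\ref{aB} hold. For a sequence of estimators $F_n$, consider
\begin{equation}\label{risk}
\lim_{z\to\infty}\ \sup_{(a,\Delta)}\ \limsup_{n\to\infty}\ P_{\theta_n}\Big(n^{1/2}\sup_{t\in\TT}|F_n(t)-F_{\theta_n}(t)|>z\Big).
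\end{equation}
If \eqref{fu} holds, this quantity is zero for $\cF$. If \eqref{fu} fails, there is a point $t_*<\tau_F$ such that \eqref{risk}, with $\TT$ replaced by $\{t_*\}$, is at least $1/2$ for every sequence of estimators.
\end{theorem}

\begin{theorem}[{\sc efficiency of $\hF$}]\label{thmEff}
Let \ref{aG}--\ref{aB} and \eqref{fu} hold. In the truncated case, assume also that $q(X,\tau_F)>0$ almost surely, as is true under \eqref{old}. For $t\in\TT$ there is a unique $w_t^*\in\cT$ with $\langle w_t^*,h_{a,\Delta}\rangle=\cN A(t)$ for all directions, and
\[
\hF(t)-F(t)=\Mn(w_t^*)+o_P(n^{-1/2}).
\]
The process $n^{1/2}\{\hF-F\}$ converges weakly in $\ell^\infty(\TT)$ to a tight centered Gaussian process $\mathbb Z^*$ with covariance $\langle w_t^*,w_u^*\rangle$. The estimator $\hF$ is regular, and the limit of any regular estimator is distributed as $\mathbb Z^*$ plus an independent process.
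\end{theorem}

\begin{remark}[{\sc the endpoint in the truncated case}]\label{remEnd}
Any estimator $F_n\le1$ satisfies $n^{1/2}(F_n-F)(\tau_F-1/n)\le o(1)$. It can therefore have a centered Gaussian limit in $\ell^\infty(-\infty,\tau_F)$ only if the limiting variance tends to zero as $t\uparrow\tau_F$. When $f(\tau_F-)>0$, the cost of estimating location and scale need not vanish there; see Section \ref{compare}. This is why $\TT$ stops short of $\tau_F$ in the truncated case. In that case Theorem 2 of Chown et al.\ (2018) should be read with the same restriction.
\end{remark}

\section{Applications of the previous results}\label{applications}

The illustrations in this section are analytical. We have not studied finite sample behavior, and the slow growth of $B$ and $K$ in \ref{aB} was chosen to keep the proof short.

\subsection{Three patterns of follow--up}

Condition \eqref{old} is not needed in any of the following examples. First, let $\tau_F<\infty$. Then \eqref{fu} holds as soon as $H(\tau_F)>0$. It is thus enough that follow--up be sufficient on some set of covariate values of positive probability, however small, and this set need not be known.

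Second, let $\ve$ be normal and $C=m_C(X)+s_C(X)\ve'$, where $\ve'$ is an independent copy of $\ve$, and $m_C$ and $\log s_C$ are bounded and measurable. If $P\{s_C(X)>s(X)\}>0$, then for large $t$ the function $H(t)$ exceeds a multiple of $1-F(ct)$ for some $c<1$, and \eqref{fu} holds. If $\sup s_C/s<1$, then \eqref{fu} fails and Theorem \ref{thmNec} rules out the root-$n$ rate, although $C$ is unbounded at every $x$.

Third, let $\ve$ be normal, $X$ uniform on $[0,1]$ and $C=1/X$. For each $x>0$ follow--up ends at a finite time while the uncured responses are unbounded, so the Beran estimator at $x$ cannot recover $\pi(x)$. However, $H(t)\asymp1/t$ as $t\to\infty$, and \eqref{fu} holds. For smooth $\pi$, $m$ and $s$, the estimator $\hF$ is therefore efficient and $\hat\pi$ is uniformly consistent.

\subsection{Comparison with the average of local estimators}\label{compare}

Suppose that \eqref{old} holds, $s\equiv1$ and $C>\tau_0$, so that only cured subjects are censored. Let $\Psi_t(u)=\cN\1_{[u,\infty]}(t)$. The influence function of Chown et al.\ (2018) then reduces to $\delta\Psi_t(e)/p(X)$, with variance $E\Psi_t^2(\ve)\,E\{1/p(X)\}$. In the truncated case this has a positive limit as $t\uparrow\tau_F$, because of the term with the factor $f(t)$.

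By Proposition \ref{propPath}, the covariance of $\delta\Psi_t(e)/Ep(X)$ with the score of a direction is
\[
E\big[p(X)\,\cN\{A+\psi^\top\Delta(X)\}(t)\big]\big/Ep(X)=\cN A(t).
\]
Hence $M(w_t^*)$ is a projection of this variable, and $\|w_t^*\|^2\le E\Psi_t^2(\ve)/Ep(X)$. The asymptotic variance of their estimator therefore exceeds that of $\hF$ by at least the factor $Ep(X)\,E\{1/p(X)\}$. This factor is greater than one unless the cure rate is constant, and it can be arbitrarily large.

\section{Appendix}\label{appendix}

Assumptions \ref{aG}--\ref{aB} are in force. So is \eqref{fu}, except in Lemma \ref{lemF}(i)--(ii), Lemma \ref{lemStd}, the proof of Proposition \ref{propPath} and the proof of the lower bound. The symbol $\lesssim$ hides a constant, $\tO$ also hides a power of $\log n$, and $c>0$ may change from line to line. We write $\int^t$ for $\int_{(-\infty,t]}$ and $\langle t\rangle=1+|t|$. With $\zeta=(n\eta)^{-1/2}\log^2n$, Assumption \ref{aB} gives $\rho=O(n^{-1/4-c})$ and
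\begin{equation}\label{rates}
a_n^\beta+\rho^{1+\alpha}+\eta+\rho\zeta=O(n^{-1/2-c}),\qquad \zeta+\rho^2/\eta=O(n^{-c}).
\end{equation}

To cover the blocks as well as the full sample, we let the three folds together contain $n'$ observations, where $n/\log n\le n'\le n$. Let $\Mn_i(w)$ be the average of $M(w)$ over fold $i$, so that $\Mn=(\Mn_1+\Mn_2+\Mn_3)/3$. We regard these as finite signed measures, and write $\sigma(w)=\int w\,d\sigma$ for any such measure $\sigma$. \emph{With high probability} means outside an event of probability $O(n^{-c})$. A family of random variables is \emph{negligible} if, after removing one such event, their absolute values have expectation $O(n^{-1/2-c})$, uniformly over the family.

We begin with some deterministic bounds. Let $\nu(dt)=(f+\langle t\rangle|f'|)\,dt$ on $(-\infty,\tau_F)$. Let $\bar\nu$ be $\nu$, with a unit mass added at $\tau_F$ in the truncated case. Equip $\R$ with the metric $|\operatorname{arsinh}t-\operatorname{arsinh}u|$. Let $U(t)$ be the closed ball of radius $\rho\log n$ about $t$, and $U(\infty)=\{\infty\}$. Let $\cE$ be the ball of twice that radius about $\tau_F$ in the truncated case, and empty otherwise. Put
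\[
\bar q(t)=P(e\ge t)+\eta,\qquad
\omega(t)=1\wedge\log\frac{\sup_{U(t)}\bar q}{\inf_{U(t)}\bar q},\qquad
\lambda(dt)=\frac{\sup_{U(t)}f}{\inf_{U(t)}\bar q}\,dt.
\]
Since $\inf\pi>0$, we have $P(e\ge t)\asymp H(t)$.

\begin{lemma}\label{lemF}
\textup{(i)} $\psi$ is bounded, $|d\psi|\lesssim\bar\nu$ and $\nu(\cdot)^2\lesssim F(\cdot)$. An interval of diameter $l\le1$ has $F$-measure $O(l)$ and $\nu$-measure $O(l^\alpha)$. As $z\to0$, uniformly in $t$,
\begin{equation}\label{taylor}
F(t+z_1+z_2t)=F(t)+f(t)(z_1+z_2t)+O(|z|^{1+\alpha}),
\end{equation}
except that, in the truncated case, the remainder is $O(|z|)$ when $\tau_F$ lies between the two arguments.

\textup{(ii)} No nontrivial linear combination of the components of $\psi$ vanishes almost everywhere on $(-\infty,t_0)$.

\textup{(iii)} $\lambda(\R)=O(1)$, $\ \sup_t\lambda(U(t))+\int\omega\,d\lambda=O(n^{-c})$ and $\int\omega\,d\bar\nu=\tO(\rho^\alpha)$.
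\end{lemma}

\begin{proof}
(i) The Cauchy--Schwarz inequality gives $\nu(\cdot)^2\lesssim F(\cdot)$. Hence $f$ and $tf(t)$ have bounded variation, and their limits at $\pm\infty$ vanish because $f$ is integrable. Boundedness of $\langle t\rangle f(t)$ gives the bound $O(l)$ for $F$, and thus $O(l^{1/2})$ for $\nu$. The bound for $\alpha=1$ is immediate. The remainder in \eqref{taylor} is $O(|z|)$ times the $\bar\nu$-measure of the closed interval between the arguments.

(ii) Suppose $z_0F=(z_1+z_2t)f$ almost everywhere on $(-\infty,t_0)$. Changing the sign of $z$ if necessary, let $z_1+z_2t_0\le0$. The flow $\phi_\theta$, $\theta\ge0$, of the equation $\dot t=z_1+z_2t$ consists of increasing affine maps of $(-\infty,t_0]$ into itself. Differentiating in $\theta$ shows $F(\phi_\theta t)=\exp(z_0\theta)F(t)$ there, the identity extending to an isolated fixed point by continuity. Rigidity gives $z=0$.

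(iii) In the truncated case, \eqref{fu} and the Lipschitz condition force $H(\tau_F)>0$. So $\bar q$ is Lipschitz near $\tau_F$, and bounded away from zero on a half--line extending beyond $\tau_F$. Thus $\lambda(\R)=O(1)$ and $\sup_t\lambda(U(t))+\omega(\tau_F)=\tO(\rho)$.

Otherwise $f^{1/2}$ is locally absolutely continuous on $\R$. If $t^+$ is the right end of $U(t)$ and $|U(t)|$ its Lebesgue measure, then
\[
\sup_{U(t)}f\le2f(t^+)+|U(t)|\int_{U(t)}f'^2/f .
\]
By Fubini's theorem the last term has integral $\tO(\rho^2)$, so it contributes $\tO(\rho^2/\eta)$ to $\lambda$. As $\inf_{U(t)}\bar q=\bar q(t^+)$ and $dt^+\asymp dt$, the first term contributes $O(\int dF/H)$ to $\lambda(\R)$. Next, $1-F(t)\le H(t)\int dF/H$, so
\[
\langle t\rangle f(t)\lesssim\nu([t,\infty))\lesssim H(t)^{1/2}.
\]
Therefore $\langle t\rangle f/\bar q\lesssim\eta^{-1/2}$, and $\lambda(U(t))=\tO(\rho\eta^{-1/2}+\rho^2/\eta)=O(n^{-c})$.

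Finally, $\omega(t)\le\int_{U(t)}|d\log\bar q|$, and $\log\bar q$ has total variation $O(\log n)$. Fubini's theorem gives $\int\omega\,d\sigma\lesssim\log n\,\sup_t\sigma(U(t))$ for every positive measure $\sigma$. Apply this to $\lambda$ and $\nu$.
\end{proof}

The next two lemmas treat the first fold. Let $\Gamma_I=E\hat\Gamma_I$ and, for $x\in I$ and $y\le y_1$, define
\[
\Lambda_n[\sigma](x,y)=b(x)^\top\int_{I\times(-\infty,y]}\Gamma_I(y')^{-1}b(x')\,\sigma(dx',dy').
\]

\begin{lemma}\label{lemQ}
With high probability, uniformly in $x$ and $y\le y_1$, we have $\Lambda_n[\Mn_1]=O(\rho)$ and $\hat Q-Q=(1-Q)\Lambda_n[\Mn_1]+O(\rho^2+a_n^\beta)$.
\end{lemma}

\begin{proof}
Put $N=a_n^{-d}$. By \ref{aG}, \ref{aS} and \ref{aW}, the eigenvalues of $N\Gamma_I(y)$ are bounded above and away from zero. Bernstein's inequality on a grid of quantiles of $Z$ gives $N|\hat\Gamma_I-\Gamma_I|\lesssim\rho$ and $\Pn\1[X\in I]\lesssim1/N$, for all $I$ and $y$, with high probability. Split the counting processes in $\hat\Lambda$ into compensators and martingales.

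The compensator part is $b(x)^\top\Pn\1[X\in I]\int^{y\wedge Z}\hat\Gamma_I^{-1}b(X)\,\Lambda(du\,|\,X)$. Interpolate $\Lambda(u\,|\,\cdot)$ by a polynomial of degree less than $\beta$ at a fixed unisolvent set of nodes, rescaled to $I$. The interpolation error is $O(a_n^\beta)$, uniformly in $u\le y_1$, and the polynomial is reproduced exactly. The matrix function $\hat\Gamma_I^{-1}$ is monotone in the positive definite order, so its total variation is $O(N)$. Integration by parts shows that the compensator part is $\Lambda(y\,|\,x)+O(a_n^\beta)$.

For the martingale part, recall that a martingale with jumps bounded by $j$ exceeds $z$, while its predictable variation is at most $v$, with probability at most $\exp\{-z^2/(2zj+2v)\}$ (van de Geer, 1995, Lemma 2.1). The martingales defining $\Lambda_n[\Mn_1]$ have $j,v=O(N/n')$, so they are $O(\rho)$. Now replace $\Gamma_I^{-1}$ by $\hat\Gamma_I^{-1}-\Gamma_I^{-1}$, multiplied by the predictable indicator of the bound on $\hat\Gamma_I-\Gamma_I$. This multiplies $j$ by $O(\rho)$ and $v$ by $O(\rho^2)$, so the resulting martingales are $O(\rho^2)$. A union bound over the cubes and an expansion of the exponential complete the proof.
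\end{proof}

A \emph{change of frame} replaces $(\tilde p,\tilde m,\tilde s)$ by $(c_0\tilde p,\tilde m+c_1\tilde s,c_2\tilde s)$, where $c_0,c_2>0$ and $c_1$ do not depend on $x$. By \eqref{pool}, it replaces $\tilde F$ by $\tilde F(c_1+c_2\,\cdot)/c_0$. It therefore leaves $\cF$, $S$, $\hat\pi$, $\hat m$ and $\hat s$ unchanged, and we may work in any frame.

\begin{lemma}\label{lemAlign}
There is an integrable $\ell:(-\infty,t_0]\to\R^3$ such that $\cL g=\int_{-\infty}^{t_0}\ell g\,dt$ satisfies $\cL\psi^\top=\mathrm{Id}$ and the following holds. Put $\Delta_n[\sigma](x)=\cL\{\Lambda_n[\sigma](x,\cdot)/r(x,\cdot)\}$. In a frame depending only on the first fold,
\begin{equation}\label{param}
(\tilde p,\tilde m,\tilde s)=\big(p(1+\tilde\Delta_0),\ m+s\tilde\Delta_1,\ s(1+\tilde\Delta_2)\big),
\end{equation}
where, with high probability and uniformly in $x$, $\tilde\Delta=\Delta_n[\Mn_1]+O(n^{-1/2-c})=O(\rho)$.
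\end{lemma}

\begin{proof}
First change the frame by $(c_0,c_1,c_2)=(p,m,s)(x_0)$, and parametrize the candidates as in \eqref{param}, with $z$ in place of $\tilde\Delta(x)$. Write $\hat F_x(t)=\hat Q(m(x)+s(x)t\,|\,x)/p(x)$ and $g^z(t)=g(t+z_1+z_2t)/(1+z_0)$. The integral in \eqref{crit} becomes $|\cK(\hat F_x^z-\hat F_{x_0})|_*^2$. Here $\cK$ is a bounded linear map from $L_\infty(-\infty,t_0]$ into a Hilbert space with inner product $(\cdot,\cdot)_*$, and it does not depend on $x$. It is injective, because $(1+d/dy)^4(L*g)=6g$. Moving the affine map onto $L$ by a change of variables shows that $z\mapsto\cK g^z$ is twice continuously differentiable, with derivatives $O(\sup|g|)$ on compact sets. The derivative of $\cK F^z$ at zero is $-\cK\psi^\top$.

By \ref{aW}, a fixed neighbourhood of $z=0$ is feasible for all $x$. By Lemma \ref{lemQ}, the criterion is $O(\rho^2)$ at $z=0$. The penalty then confines the minimizer to a fixed compact subset of $(-1,\infty)\times\R\times(-1,\infty)$, and the minimizer satisfies $|\cK(F^z-F)|_*=O(\rho)$. On that compact set $|\cK(F^z-F)|_*\gtrsim|z|$, by Lemma \ref{lemF}(ii) near zero and by rigidity elsewhere. Thus $z=O(\rho)$ and the constraint is inactive. The first order condition gives
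\[
\big(\cK\psi,\ \cK(\hat F_x-\hat F_{x_0}-\psi^\top z)\big)_*=O(\rho^2).
\]
Let $\cL g=(\cK\psi,\cK\psi^\top)_*^{-1}(\cK\psi,\cK g)_*$, which has the stated form by Fubini's theorem. Then $z=\cL(\hat F_x-F)-\cL(\hat F_{x_0}-F)+O(\rho^2)$. The second term is $O(\rho)$ and free of $x$, so a further change of frame removes it up to $O(\rho^2)$. It remains to apply Lemma \ref{lemQ} and $(1-Q)/p=1/r$.
\end{proof}

We stay in this frame and turn to the second fold. With expectations taken over $X$, define
\[
\kappa=E[qr]\asymp H,\qquad\kappa_n=E[(q+\eta)r]\asymp\bar q,\qquad k_n=E[qr^2]/\kappa_n=O(1).
\]
Define $g_{n,u}(x)\in\R^3$ by $g_{n,u}(x)\,\bar\nu(du)=q(x,u)\kappa_n(u)^{-1}d_u\{r(x,u)\psi(u)\}$, so that $|g_{n,u}|\lesssim q(\cdot,u)/H(u)$. Let
\begin{equation}\label{Phi}
\Phi_n[\sigma_1,\sigma_2](t)=\sigma_2\big(\1_{(-\infty,t]}/\kappa_n\big)-\int^tE\big[g_{n,u}^\top\Delta_n[\sigma_1]\big]\,\bar\nu(du).
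\end{equation}
Let $A_n[\sigma_1,\sigma_2]$ be the solution of $A(t)+\int^tk_nA\,dF=\Phi_n(t)$, namely
\begin{equation}\label{volt}
A_n(t)=\cV_n\Phi_n(t)=\int^t\exp\Big(-\int_u^tk_n\,dF\Big)\Phi_n(du).
\end{equation}
Integration by parts shows that $\cV_n$ is the identity plus an integral operator whose kernel with respect to $F$ is bounded. We abbreviate $A_n[\sigma]=A_n[\sigma,\sigma]$, and likewise for $\Phi_n$. The following lemma is the main step.

\begin{lemma}\label{lemPool}
Let $\tilde A=\tilde F-F$ and $A_n=A_n[\Mn_1,\Mn_2]$. With high probability both are uniformly $O(\rho)$. The variables
\[
\cR(t)=\sup_{u\in U(t)}|\tilde A(u)-A_n(t)|,\qquad t\in(-\infty,\infty]\setminus\cE,
\]
are negligible, and their supremum is $o_P(n'^{-1/2})$.
\end{lemma}

\begin{proof}
Condition on a first fold for which the conclusion of Lemma \ref{lemAlign} holds. Then $e=T_X(\tilde e)$, where $T_x(u)=u+\tilde\Delta_1(x)+u\tilde\Delta_2(x)$ moves points a distance $O(\rho)$. Write
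\[
R(u)=\1[\tilde e\ge u],\quad\tilde q=ER+\eta,\quad F^\circ=F\circ T_X,\quad r^\circ=\frac p{1-pF^\circ},\quad\tilde r(u)=\frac{\tilde p}{1-\tilde p\tilde F(u-)}.
\]
The process $\tilde M(t)=\delta\1[\tilde e\le t]-\int^tRr^\circ dF^\circ$ is a martingale in residual time, with the covariates known from the start, and $\tilde\kappa$ is predictable. With $\tilde W(t)=\Pn\int^td\tilde M/\tilde\kappa$, definition \eqref{pool} gives
\begin{equation}\label{dec}
\tilde A(t)=\tilde W(t)+\int^t\frac1{\tilde\kappa}\,\Pn\big[Rr^\circ d(F^\circ-F)+R(r^\circ-\tilde r)\,dF-\eta\tilde r\,dF\big].
\end{equation}

We record three facts. First, Fubini's theorem and $\int\langle u\rangle|df|<\infty$ give
\begin{equation}\label{tv}
\int\sup_x|(F\circ T_x)'-f|\,du=O(\rho).
\end{equation}
Second, $\tilde q(u)$ lies between the extremes of $\bar q$ on $U(u)$, and the density of $\tilde e$ on $\{\delta=1\}$ is $O(\tilde q(u)\sup_{U(u)}f)$. Hence, for any function $\phi\ge0$,
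\begin{equation}\label{second}
E\big[\delta\phi(\tilde e)/\tilde q^2(\tilde e)\big]+E\big[\delta\phi(e)/\bar q^2(e)\big]\lesssim\int\phi\,d\lambda.
\end{equation}
Third, apply Bernstein's inequality on grids of mesh $1/n$ for the values of $ER(u)$ and $F(u)$, using open and closed half--lines to allow for atoms. With high probability, for all $u$,
\begin{equation}\label{bern}
\big|(\Pn-E)R(u)r^i(X,u)g(X)\big|+\eta\big|(\Pn-E)r(X,u)\big|\lesssim\zeta\tilde q(u),
\end{equation}
where $i\in\{0,1,2\}$ and $g$ is $1$ or a component of $\tilde\Delta/\rho$.

\emph{Step 1: the rate.} Let $\chi(u)$ be the indicator that \eqref{bern} holds at $u$ and $|\tilde A(u-)|\le\inf\pi/4$. It is predictable. Where $\chi=1$, we have $\tilde\kappa\asymp\Pn R+\eta\asymp\tilde q$ and $|r^\circ-\tilde r|\lesssim\rho+|\tilde A(u-)|$. By \eqref{second}, Lemma \ref{lemF}(iii) and Doob's inequality, $\sup_t|\int^t\chi\,d\tilde W|\le\rho$ except with probability $O(1/(n'\rho^2))=O(n^{-c})$. Up to and including the first time that $|\tilde A|$ exceeds $\inf\pi/4$, relations \eqref{dec} and \eqref{tv} then give
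\[
|\tilde A(t)|\lesssim\rho+\eta\lambda(\R)+\int^t|\tilde A|\,dF.
\]
By Gronwall's lemma $\tilde A=O(\rho)$ on this range. By right continuity no such time exists for large $n$, and the bound holds everywhere. Doob's inequality applies equally to $W(t)=\Mn_2(\1_{(-\infty,t]}/\kappa_n)$, and $E|g_{n,u}|\lesssim1$. Hence $A_n=O(\rho)$ as well.

\emph{Step 2: the integral in \eqref{dec}.} The term with $\eta$ is $O(\eta\lambda(\R))=O(\eta)$. The other two terms have total variation $O(\rho)$. At a cost of $O(\rho^2)$, we may therefore replace $\tilde\kappa$ by $\kappa^*=\Pn(R+\eta)r$, the factor $r^\circ$ in the first term by $r$, and $r^\circ-\tilde r$ by $r^2(F^\circ-F-\tilde\Delta_0/p-\tilde A)$.

Next we replace $F^\circ-F$ by $f(u)(\tilde\Delta_1+u\tilde\Delta_2)$. By \eqref{taylor} the two differ by $O(\rho^{1+\alpha})$, or by $O(\rho)$ on $U(\tau_F)$ in the truncated case. This suffices for the term integrated against $dF$. In the first term we integrate by parts against the weights $Rr/\kappa^*$. Between departures from the risk set, $\Pn|d(Rr/\kappa^*)|\lesssim dF$. At a departure, this variation is at most twice the total weight of those who leave. Thus
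\[
\Pn|d(Rr/\kappa^*)|\lesssim dF+|d\log(\Pn R+\eta)|,
\]
which has total mass $O(\log n)$. In the truncated case its mass on $U(\tau_F)$ is $\tO(\rho)$ with high probability, by Bernstein's inequality, since $\bar q$ is Lipschitz and bounded away from zero near $\tau_F$. So the replacement costs $\tO(\rho^{1+\alpha})$, apart from a boundary term $O(\rho)$ that occurs only in the truncated case and for $t\in U(\tau_F)$. As $d(rF)=r^2dF/p$, we are left with
\[
-\int^t\frac1{\kappa^*}\,\Pn R\big\{r^2\tilde A\,dF+d(r\psi)^\top\tilde\Delta\big\}.
\]

Finally, consider the ratios $\Pn[Rr^ig]/\kappa^*$, with $g$ as in \eqref{bern}. They differ from $E[qr^ig]/\kappa_n$ by $O(\zeta+\omega)$. This is trivial where $\omega=1$, since all the ratios are bounded. Elsewhere it follows from \eqref{bern} and $E|R(u)-\1[e\ge u]|\lesssim\omega(u)\bar q(u)$. The resulting error is $O(\rho\int(\zeta+\omega)\,d\bar\nu)=\tO(\rho\zeta+\rho^{1+\alpha})$. By \eqref{rates} and Lemma \ref{lemAlign}, we have shown that, apart from the boundary term,
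\[
\tilde A-A_n=\tilde W-W-\int^{\,\cdot}k_n(\tilde A-A_n)\,dF+O(n^{-1/2-c}).
\]
The boundary term has $F$-integral $\tO(\rho^2)$. For $t\notin\cE$, the function $A_n-W$ oscillates by $O(\rho\,\nu(U(t)))=\tO(\rho^{1+\alpha})$ on $U(t)$. Solving the integral equation, we obtain
\begin{equation}\label{Rbound}
\cR(t)\lesssim\sup_{u\in U(t)}|\tilde W(u)-W(t)|+\int|\tilde W-W|\,dF+n^{-1/2-c},\qquad t\notin\cE.
\end{equation}

\emph{Step 3: the martingale.} Let $W^\circ(t)=\Pn\int^t\tilde M(du)/\kappa_n(T_Xu)$. Redefine $\chi$ with the bound $O(\rho)$ of Step 1 in place of $\inf\pi/4$, so that $\chi\equiv1$ with high probability. If $\chi(u)=1$ and $v=T_x(u)$, then
\[
\Big|\frac1{\tilde\kappa(u)}-\frac1{\kappa_n(v)}\Big|\lesssim\{\zeta+\rho+\omega(u)\wedge\omega(v)\}\Big\{\frac1{\tilde q(u)}+\frac1{\bar q(v)}\Big\}.
\]
This follows as in Step 2, because all the points $T_{x'}(u)$ lie in $U(u)\cap U(v)$. Doob's inequality, \eqref{second} and Lemma \ref{lemF}(iii) give
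\[
n'E\sup_t\Big|\int^t\chi\,d(\tilde W-W^\circ)\Big|^2\lesssim\int(\zeta+\rho+\omega)^2d\lambda=O(n^{-c}).
\]
Now $W^\circ(t)$ is $W(t)$ with each subject's upper limit $t$ replaced by $T_X(t)$. So the variance of $W^\circ(t)-W(t)$ is $O(\sup_u\lambda(U(u))/n')$. By Doob's inequality, the same bound holds for the second moment of the oscillation of $W^\circ$ on $U(t)$. With \eqref{Rbound}, this proves negligibility.

For the supremum, it remains to bound $W^\circ(u)-W(t)$ uniformly in $t$ and $u\in U(t)$. Split $1/\kappa_n$ into its parts below and above some $\tau<\tau_F$. The upper part contributes to $W$ and to $W^\circ$ martingales, each in its own time, with variance $O(n'^{-1}\int_\tau^\infty dF/H)$. By Doob's inequality and \eqref{fu}, these are an arbitrarily small multiple of $n'^{-1/2}$ when $\tau$ is close to $\tau_F$. The lower part is bounded. It contributes centered averages of differences of bounded functions that are monotone in $u$ or in $t$, and the summands have variance $\tO(\rho)$. Bernstein's inequality, on a grid along which the means of the monotone functions increase by at most $1/n$, shows that their supremum is $o_P(n'^{-1/2})$.
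\end{proof}

The effect of standardization is described next.

\begin{lemma}\label{lemStd}
Let $F+A$ be a positive multiple of a distribution function, constant beyond $\tau_F+z$, with $\sup|A|\le z$. As $z\to0$, its standardizing constants satisfy
\[
(m_1,\ s_1-1)=-\int_{-\infty}^{\tau_F}(1,\ u)\,J(F(u))A_1(u)\,du+O(z^2).
\]
\end{lemma}

\begin{proof}
Let $F_1=(F+A)/\{1+A(\infty)\}=F+A_1+O(z^2)$ and $\bar J(v)=\int_0^vJ$. For $j=1,2$, integration by parts gives
\[
\int_0^1\{(F_1^{-1})^j-(F^{-1})^j\}J\,dv=-\int ju^{j-1}\{\bar J(F_1(u))-\bar J(F(u))\}\,du.
\]
By \ref{aJ}, the last integrand vanishes outside a fixed compact set. The range $u>\tau_F$ contributes $O(z^2)$. Expand $\bar J$, whose derivative is Lipschitz.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propPath}}]
Finite Fisher information makes the location--scale family of $f$ differentiable in quadratic mean. In the truncated case the path only rescales about $\tau_F$. This is a location shift of $\log(\tau_F-\ve)$, which has finite Fisher information by \ref{aF}. The remaining factors in the density of $(X,Y)$ are smooth and bounded, so the law of $(X,Y,C)$ is differentiable in quadratic mean. This property passes to any function of $(X,Y,C)$, with the conditional expectation of the score as the new score (van der Vaart, 1998, Lemma 25.34). The derivative of the cumulative hazard along the path is
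\begin{equation}\label{Dh}
D=r(A+\psi^\top\Delta),\qquad\text{and}\qquad dD=h_{a,\Delta}\,r\,dF.
\end{equation}
The score of the data is thus $\delta h_{a,\Delta}(X,e)-D(X,e)=M(h_{a,\Delta})$. The second assertion follows from Lemma \ref{lemStd}, \eqref{taylor} and $|dA|\lesssim dF$.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propRate}}]
Uncensored residuals do not exceed $\tau_F+O(\rho)$, so Lemma \ref{lemStd} applies to $\tilde F$ with $z=O(\rho)$. Combine it with Lemmas \ref{lemAlign} and \ref{lemPool}.
\end{proof}

For the third fold, define the finite signed measure $\nu_j$ by
\[
\nu_j(D)=E\Big[\varphi_j(X,Z)D(X,Z)-\int^Z\partial_y\varphi_j(X,y)D(X,y)\,dy\Big].
\]
When $D(x,\cdot)$ is right continuous and of bounded variation, the expression in brackets equals $\int^Z\varphi_j\,dD$, and $\nu_j(D)=E\int\varphi_jq\,dD$. Given $X=x$, the variation of $\nu_j$ on $\{t\ge u\}$ is at most $q(x,u)$. Its variation on $\{t\in\cE\}$ is $\tO(\rho)$. Define functions $w_{n,t}$ and $v_{n,j}$ by requiring, for all $\sigma$,
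\[
\sigma(w_{n,t})=\cN A_n[\sigma](t),\qquad
\sigma(v_{n,j})=\sigma(\varphi_j)-\nu_j\big(r\{A_n[\sigma]+\psi^\top\Delta_n[\sigma]\}\big).
\]
These functions are not random and do not depend on $n'$.

\begin{lemma}\label{lemLin}
We have $\sup_{\TT}|\cF(t)-F(t)-\Mn(w_{n,t})|=o_P(n'^{-1/2})$. The integrals of $\cF(t)-F(t)-\Mn(w_{n,t})$ over intervals of length at most one, and the variables $S_j-\Mn(v_{n,j})$, form a negligible family.
\end{lemma}

\begin{proof}
Consider one rotation, with $A_n$ as in Lemma \ref{lemPool}. On $\cE$, define $\cR$ by the same formula; it is $O(\rho)$ there. By Lemma \ref{lemStd}, $t'=m_1+s_1t$ lies in $U(t)$. The standardization of $\tilde F$ at $t$ equals $F(t')+\tilde A(t')-\tilde A(\infty)F(t)+O(\rho^2)$. By \eqref{taylor} and Lemma \ref{lemStd}, this differs from $F(t)+\cN A_n(t)$ by at most a multiple of
\[
\cR(t)+\cR(\infty)+\int\cR(u)\,du+\rho^{1+\alpha}+\rho\1_{\cE}(t),
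\]
where the integral is over a fixed compact set. Lemma \ref{lemPool} bounds these terms, since $\cE$ has length $\tO(\rho)$.

Statistic \eqref{fit} equals $\Mn_3(\varphi_j)-\Pn\int^Z\varphi_j\,dD$, with $D=\tilde\Lambda-\Lambda=O(\rho)$. Given the first two folds, the last average has mean $\nu_j(D)$ and variance $O(\rho^2/n')$. In standardized time $\tilde\Lambda=-\log\{1-p(1+\tilde\Delta_0)\tilde F(T_x^{-1}t)\}$, so \eqref{taylor} gives
\[
D=r\{A_n+\psi^\top\Delta_n[\Mn_1]\}+O\big(\cR(t)+n^{-1/2-c}+\rho\1_{\cE}(t)\big).
\]
The $|\nu_j|$-integral of the remainder is negligible. All main terms are linear in $(\Mn_1,\Mn_2,\Mn_3)$, so averaging over the rotations replaces each $\Mn_i$ by $\Mn$.
\end{proof}

We now study the influence functions. Put $V(t)=\int^tdF/H$, which is bounded and continuous.

\begin{lemma}\label{lemIF}
\textup{(i)} There are $w_t\in\cH$, bounded in norm, with $\sup_t\|w_{n,t}-w_t\|\to0$ and $\sup_t|\Mn(w_{n,t}-w_t)|=o_P(n'^{-1/2})$. The process $n'^{1/2}\Mn(w_t)$ is asymptotically tight. Moreover,
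\begin{equation}\label{incr}
\|w_{n,t}-w_{n,u}\|^2\lesssim|V(t)-V(u)|,
\end{equation}
where $t,u<\tau_F$ in the truncated case.

\textup{(ii)} The functions $v_{n,j}$ are bounded uniformly in $n$ and $j$. For each $j$ they converge in $\cH$ to some $v_j$.
\end{lemma}

\begin{proof}
For $g\in L_2(G)^3$ we have $E[g^\top\Delta_n[\sigma]]=\sigma(\cD_ng)$. Here $\cD_ng(x,y)=0$ for $y>y_1$, and otherwise, for $x\in I$,
\[
\cD_ng(x,y)=b(x)^\top\Gamma_I(y)^{-1}E\big[\1[X\in I]\,b(X)\,g(X)^\top\ell^*(X,y)\big],
\]
with the bounded function $\ell^*(x,y)=\int_{-\infty}^{t_0}\1[m(x)+s(x)t\ge y]\,\ell(t)/r(x,t)\,dt$. On each cube, $|\cD_ng|$ is at most a constant times the average of $|g|$. So the maps $\cD_n$ are uniformly bounded from $L_2(G)^3$ to $\cH$, and also in the supremum norm.

Let $\cD g=g^\top\ell^*/q$ for $y\le y_1$, and $\cD g=0$ otherwise. For fixed $y\le y_1$, $\cD_ng$ is the orthogonal projection of $\cD g$ on the piecewise polynomials in $L_2(q\,dG)$. It converges to $\cD g$ in that space, because continuous functions are dense. For bounded $g$, this gives convergence in $\mu$-measure, since $\mu$ has a Lebesgue density, and hence convergence in $\cH$. By uniform boundedness, $\cD_ng\to\cD g$ in $\cH$ for every $g\in L_2(G)^3$. No rate is needed here, which is why the design and the censoring need not be smooth.

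(i) The two terms of $\Phi_n[\sigma](t)$ are $\sigma(\1_{(-\infty,t]}/\kappa_n)$ and $\int^t\sigma(\cD_ng_{n,u})\,\bar\nu(du)$. The $t$-marginal of $\mu$ is $\kappa\,dF$. By \eqref{fu} and dominated convergence, $1/\kappa_n\to1/\kappa$ in $\cH$. Doob's inequality gives the uniform approximation of the first term. Its limiting version is a normalized sum of independent, identically distributed, square integrable martingales with continuous variance function. It is tight by Rebolledo's central limit theorem (Andersen et al., 1993, Theorem II.5.1).

For the second term, $g_u=g_{n,u}\kappa_n(u)/\kappa(u)$ does not depend on $n$, and $E|g_u|^2\lesssim1/H(u)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\int_u^tH^{-1/2}d\nu\lesssim\{V(t)-V(u)\}^{1/2}.
\end{equation}
So $H^{-1/2}\bar\nu$ is a finite measure, and $\int\|\cD_ng_{n,u}-\cD g_u\|\,\bar\nu(du)\to0$ by dominated convergence. This gives both uniform approximations of the second term. Its limiting version is the indefinite integral, against $H^{-1/2}\bar\nu$, of a process with bounded variance. It is therefore tight, by the Cauchy--Schwarz inequality.

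The functions $k_n$ converge boundedly, so $\cV_n$ converges in operator norm to some $\cV$. The map $\cN$ is bounded. The claims thus hold with $w_t$ defined by
\[
\sigma(w_t)=\cN\cV\Big\{\sigma(\1_{(-\infty,\cdot]}/\kappa)-\int^{\,\cdot}\sigma(\cD g_u)\,\bar\nu(du)\Big\}(t).
\]
Inequality \eqref{incr} holds for the two terms of $\Phi_n$, by direct calculation and by \eqref{cs}. The maps $\cV_n$ and $\cN$ add terms whose increments have norm $O(\nu([u,t]))$, and \eqref{cs} bounds these too.

(ii) Let $\xi_{n,j}(u)=\int\1[t\ge u]\,r\exp(-\int_u^tk_n\,dF)\,d\nu_j$. This converges pointwise, and $|\xi_{n,j}|\lesssim H$. By \eqref{Phi} and \eqref{volt},
\[
v_{n,j}=\varphi_j-\frac{\xi_{n,j}}{\kappa_n}+\cD_n\Big\{\int\xi_{n,j}(u)g_{n,u}\,\bar\nu(du)-\int r\psi\,\nu_j(dt\,|\,\cdot)\Big\}.
\]
Both $\xi_{n,j}/\kappa_n$ and the function in braces are uniformly bounded and converge pointwise.
\end{proof}

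The last lemma shows that the statistics $S_j$ do not react to departures within the model, and that together they react to every other departure.

\begin{lemma}\label{lemTan}
\textup{(i)} For each direction, with $h=h_{a,\Delta}$, we have $\langle w_{n,t},h\rangle=\cN A(t)+O(n^{-c})$ and $\langle v_{n,j},h\rangle=O(n^{-c})$, uniformly in $t$ and $j$.

\textup{(ii)} Under the conditions of Theorem \ref{thmEff}, the closed linear span of the $v_j$ is $\cT^\perp$.
\end{lemma}

\begin{proof}
(i) By \eqref{Dh}, the measure $\sigma=h\mu$ equals $q\,dD\,dG$. For fixed $y$, the function $D$ is H\"older in $x$ with exponent $1/2$, uniformly in $y$. This follows from Lemma \ref{lemF}(i); in the truncated case the constraint on $\Delta$ removes the jump. The argument for the compensator in Lemma \ref{lemQ}, with constants as the approximating polynomials, gives $\Lambda_n[\sigma]=D+O(a_n^{1/2})$. Hence $\Delta_n[\sigma]=\Delta^\dagger+O(a_n^{1/2})$, where $\Delta^\dagger=\Delta+\cL A$.

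Put $A^\dagger=A-\psi^\top\cL A$, so that $D=r(A^\dagger+\psi^\top\Delta^\dagger)$. Substitution in \eqref{Phi} gives
\[
\Phi_n[\sigma](t)=\int^t\frac\kappa{\kappa_n}\,dA^\dagger+\int^tk_nA^\dagger dF+O(a_n^{1/2}).
\]
Now $0\le1-\kappa/\kappa_n\lesssim(\eta/H)^{1/2}$ and $|dA^\dagger|\lesssim\bar\nu$. By \eqref{cs}, $A_n[\sigma]=A^\dagger+O(n^{-c})$. Both claims follow, since $\cN A^\dagger=\cN A$ and $\sigma(\varphi_j)=\nu_j(D)$.

(ii) By (i), every $v_j$ is orthogonal to $\cT$. Conversely, let $h\in\cH$ be orthogonal to every $v_j$; we show that $h\in\cT$. By the proof of Lemma \ref{lemIF}, $\Delta_n[h\mu]=\cD_n^*h$ converges weakly in $L_2(G)^3$ to $\Delta=\cD^*h$. Also, $A_n[h\mu]$ converges uniformly to a bounded function $A$ with
\[
dA=\frac{E[hqr]}\kappa\,dF-E[g_u^\top\Delta]\,d\bar\nu-\frac{E[qr^2]}\kappa A\,dF.
\]
Hence $dA=a\,dF$, plus possibly an atom at $\tau_F$ in the truncated case, and $\int a^2H\,dF<\infty$. For the first term this is Jensen's inequality. For the second it follows from $|E[g_u^\top\Delta]|\lesssim H(u)^{-1/2}$ and $d\nu/dF\in L_2(F)$.

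Let $D=r(A+\psi^\top\Delta)$. The equations $\langle v_j,h\rangle=0$ say that the finite measures $h\mu$ and $q\,dD\,dG$ agree on every $\varphi_j$. They are therefore equal. Outside the truncated case, this means that $h=h_{a,\Delta}$, given by the formula of Proposition \ref{propPath}.

In the truncated case, $h\mu$ has no mass on $\{t=\tau_F\}$, while $q(X,\tau_F)>0$. So $D$ has no jump there:
\[
A(\tau_F)-A(\tau_F-)+f(\tau_F-)\{\Delta_1(X)+\tau_F\Delta_2(X)\}=0\quad\text{almost surely}.
\]
Thus $\Delta_1+\tau_F\Delta_2$ equals a constant $z$. Replace $(A,\Delta_1)$ by $(A-zf,\Delta_1-z)$. This leaves $D$ unchanged, removes the atom of $A$ and keeps $a$ in $L_2(H\,dF)$. Again $h=h_{a,\Delta}$, now with $\Delta_1+\tau_F\Delta_2=0$.

Finally, $(a,\Delta)\mapsto h_{a,\Delta}$ is bounded from $L_2(H\,dF)\times L_2(G)^3$ to $\cH$, by \ref{aF} and the inequality $\sup A^2\le V(\infty)\int a^2H\,dF$. The directions are dense in this space, or in its constrained subspace in the truncated case. Hence $h\in\cT$.
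\end{proof}

We conclude with the proofs of the three theorems.

\begin{proof}[{\sc Proof of Theorem \ref{thmWC}}]
Lemmas \ref{lemLin} and \ref{lemIF}(i) give the expansion and tightness. The central limit theorem gives the finite dimensional limits. By Lemma \ref{lemTan}(i), $\langle w_t,h_{a,\Delta}\rangle=\cN A(t)$. Le Cam's third lemma shows that the limit under $P_{\theta_n}$ is shifted by $\cN A$. By Proposition \ref{propPath}, this shift is the limit of $n^{1/2}(F_{\theta_n}-F)$, which proves regularity.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmNec}}]
The first assertion follows from regularity. Suppose that \eqref{fu} fails. Since $H(t_0)>0$ by \ref{aW}, we have $t_0<\tau_F$. Since $H$ is monotone, $\int_u^{\tau_F}dF/H=\infty$ for every $u<\tau_F$. For $a=\1_{(u,\tau_F)}/(H+\epsilon)$,
\[
\frac{\int a^2H\,dF}{(\int a\,dF)^2}\le\Big(\int_u^{\tau_F}\frac{dF}{H+\epsilon}\Big)^{-1}\to0\qquad\text{as }\epsilon\downarrow0.
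\]
Take $t_0<u_k\uparrow\tau_F$. Approximating in $L_2(F)$, we find smooth $a^{(k)}\ge0$, with compact support in $(u_k,\tau_F)$, such that $\int a^{(k)}dF=1$ and $\int(a^{(k)})^2H\,dF\to0$. Their integrals satisfy $0\le A^{(k)}\le\1_{(u_k,\infty]}$. So the functions $h^{(k)}=a^{(k)}+rA^{(k)}$ belonging to the directions $(a^{(k)},0)$ tend to zero in $\cH$. On the other hand, for $t<\tau_F$,
\[
\cN A^{(k)}(t)\to-F(t)+f(t)\int_{-\infty}^{\tau_F}(1+tu)J(F(u))F(u)\,du.
\]
By Lemma \ref{lemF}(ii), this limit is nonzero at some $t_*<t_0$.

Given $z,\epsilon>0$, a suitable multiple of some $(a^{(k)},0)$ is therefore a direction with $\|h\|<\epsilon$ and $|\cN A(t_*)|>2z$. By local asymptotic normality, the total variation distance between the laws of the sample under $P_0$ and $P_{\theta_n}$ is eventually below $\epsilon$. Also $n^{1/2}|F_{\theta_n}(t_*)-F(t_*)|>2z$ eventually. For any estimator, the probabilities under these two laws of an error greater than $zn^{-1/2}$ thus sum to at least $1-\epsilon$. As zero is a direction, \eqref{risk} is at least $1/2$.

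We add that these alternatives satisfy \ref{aG}--\ref{aJ} for small $\theta$. Failure of \eqref{fu} gives $\sup_x\{y_1-m(x)\}/s(x)\le\tau_F$. So, for large $k$ and after an arbitrarily small decrease of $y_1$, the alternatives leave $Q$ unchanged for $y\le y_1$. Only rigidity needs an argument. A nontrivial $\vartheta$ violating it for $F+\theta A$ must have $\vartheta_1+\vartheta_2t_0\ge u_k$, which keeps $\vartheta_0$ away from $0$ and $\infty$. Comparing two quantile levels then keeps $(\vartheta_1,\log\vartheta_2)$ bounded. A limit point as $\theta\to0$ would violate the rigidity of $F$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmEff}}]
By Lemma \ref{lemTan}(i), $w_t^*$ exists and is the projection of $w_t$ on $\cT$. For $w\in\cH$, let $z_n(w)\in\R^K$ minimize
\[
\Big\|w-\sum_{j\le K}z_jv_{n,j}\Big\|^2+|z|^2/K,
\]
and let $\Pi_nw$ be the corresponding sum. Both are linear in $w$. Comparison with $z=0$ and Lemma \ref{lemIF}(ii) give
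\begin{equation}\label{ridge}
|z_n(w)|\le K^{1/2}\|w\|,\qquad\|\Pi_nw\|\le2\|w\|,\qquad\sup|\Pi_nw|\lesssim K\|w\|.
\end{equation}
Let $\bar w_{n,t}$ be the average of $w_{n,u}$ over the interval that defines $\bF(t)$.

\emph{The estimated coefficients.} By Lemma \ref{lemLin}, all $S_j$ and all $O(K^2)$ values of $\bF$, for the full sample and for every block, may simultaneously be replaced by their linear expansions, with error $O_P(n^{-1/2-c})$. For a block, $n'=n/B$. If $\|w\|\lesssim1$ and $\sup|v|\lesssim1$, then $M(v)$ is bounded. Expanding the square then shows that $n'\Mn(w)\Mn(v)$ has mean $\langle w,v\rangle$ and bounded second moment. The blocks are independent, and centering at $\bF$ adds terms with mean absolute value $O(1/B)$. There are $O(K^3)$ distinct entries in $\hat\Sigma$ and $\hat\Xi$. They therefore differ from $\langle v_{n,i},v_{n,j}\rangle$ and $\langle v_{n,j},\bar w_{n,t}\rangle$ by $O_P(K^3B^{-1/2})$, uniformly.

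The inverse in \eqref{eff} has norm at most $K$. By \eqref{ridge}, the coefficient vector in \eqref{eff} is thus within $O_P(K^{11/2}B^{-1/2})$ of $z_n(\bar w_{n,t})$. Since $n^{1/2}|S|=O_P(K^{1/2})$ and $K^6B^{-1/2}\to0$,
\begin{equation}\label{final}
\sup_{t\in\TT}\big|\hF(t)-F(t)-\Mn(w_{n,t}-\Pi_n\bar w_{n,t})\big|=o_P(n^{-1/2}).
\end{equation}

\emph{Tightness.} By \eqref{ridge}, $E\{n^{1/2}\Mn(\Pi_nw)\}^4\lesssim(1+K^2/n)\|w\|^4$. By \eqref{incr}, the increments of $t\mapsto n^{1/2}\Mn(\Pi_nw_{n,t})$ have fourth moments $O(|V(t)-V(u)|^2)$. Kolmogorov's criterion shows that this process is tight and asymptotically equicontinuous in the time scale $V$. The variation of $V$ over $t$ and its averaging interval tends to zero uniformly in $t$. We may therefore replace $\bar w_{n,t}$ by $w_{n,t}$ in \eqref{final}. With Lemma \ref{lemIF}(i), it follows that $n^{1/2}(\hF-F)$ is asymptotically tight.

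\emph{The influence function.} Fix $t\in\TT$ and let $u_n=w_{n,t}-\Pi_nw_{n,t}$. For any finite combination $v$ of the $v_j$, the minimizing property and $K\to\infty$ give $\limsup\|u_n\|\le\|w_t-v\|$. By Lemma \ref{lemTan}(ii),
\[
\limsup_n\|u_n\|\le\|w_t^*\|.
\]
By Lemma \ref{lemTan}(i) and \eqref{ridge}, $\langle u_n,h\rangle=\langle w_t^*,h\rangle+O(Kn^{-c})$ for $h=h_{a,\Delta}$. The sequence $u_n$ is bounded, so the convergence $\langle u_n,h\rangle\to\langle w_t^*,h\rangle$ extends to all $h\in\cT$, and in particular to $h=w_t^*$. Expanding $\|u_n-w_t^*\|^2$ now gives $u_n\to w_t^*$.

This proves the expansion at each $t$ and, with tightness, the weak convergence. Regularity follows as in Theorem \ref{thmWC}. By Proposition \ref{propPath}, the experiments are locally asymptotically normal, and the parameter has the bounded derivative $h\mapsto\langle w_\cdot^*,h\rangle$ with values in $\ell^\infty(\TT)$. Under these conditions the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that the limit of every regular estimator is the sum of a centered Gaussian process with covariance $\langle w_t^*,w_u^*\rangle$ and an independent process. This is the last assertion.
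\end{proof}

\end{document}
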